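# A SHORT CONVERGENCE PROOF FOR FEDSGD WITH A DECAYING NUMBER OF LOCAL STEPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of *Faster Federated Learning with Decaying Number of Local SGD Steps* states that FedSGD reaches the true minimiser of a quadratic objective at rate $\mathcal O(1/t)$ when the number of local steps decays as $K_0/(b+t)$. Its proof follows a moving sequence of surrogate minimisers. We give a self-contained proof that consists of one elementary lemma and one induction at the true minimiser. The printed statement needs a correction, as we show that it is false for every $K_0\ge 40$. Our theorem keeps its schedules and constants and adds one entry to a maximum. The added entry has no effect when $K_0\le 36$, and its coefficient cannot be lowered from $1$ to below $0.9$. The same proof covers integer step counts and the noise caused by sampling clients.

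## 1 INTRODUCTION

In Federated Learning (FL), a server trains a model on data that remains on client devices. Federated Averaging (McMahan et al., 2017) saves communication by letting each client take $K$ steps of SGD per round. FedSGD (Reddi et al., 2020) adds a server learning rate. With heterogeneous clients, local steps bias both algorithms away from the minimiser $x^*$ of the true loss.

Charles & Konečný (2020) showed that, for quadratic objectives, a round of FedSGD is a stochastic gradient step on a *surrogate* loss. They obtained convergence to $x^*$ by decaying the client and server learning rates. Anonymous (n.d.), which we call *the original paper*, adapted their argument to a decaying $K$. Its Theorem 2 is our subject. Mills et al. (2023), under the same title, proved a different result, which bounds the smallest gradient norm up to an error floor set by a constant learning rate. Charles & Konečný (2021), Patel et al. (2024) and M. Wang (2026) bounded the distance between the surrogate and true minimisers for fixed $K$. J. Wang et al. (2022) analysed fixed $K$ and fixed learning rates through the *average drift at optimum*, the mean update that clients would make if started at $x^*$.

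The only previous argument we know for the decaying-$K$ bound is the original one. It proves a spectral comparison lemma, deduces a perturbation bound for surrogate minimisers from four separate estimates, simplifies that bound, and then runs an induction against a moving target. It also imports Theorem 16 and Lemmas 10, 11, 18, 25, 30, 31 and 35 of Charles & Konečný (2020).

None of this is needed if, following J. Wang et al. (2022), one looks at the drift at $x^*$. The drift is bounded because $x^*$ minimises the true loss, and it vanishes once $K$ reaches $1$. These two facts already make it $\mathcal O(K_0/t)$, so we never need to know how the surrogate minimiser depends on $K$. The other tools are standard. We split a sampled gradient at the optimum, as in Bach & Moulines (2011) and Gower et al. (2019), and use the usual induction for $1/t$ step sizes, which goes back to Chung (1954).

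This paper provides: (1) a short proof of the decaying-$K$ theorem, with a necessary correction to its noise term; (2) conditions under which the proof gives the printed inequality verbatim; (3) a one-dimensional example that refutes the printed inequality in general and shows that the correction is nearly sharp.

## 2 FEDSGD WITH DECAYING $K$

### 2.1 THE FEDSGD ALGORITHM

Write $\|v\|_A^2=v^\top Av$. Clients $i$ are drawn from a distribution $\mathcal P$, and client $i$ has data distribution $\mathcal D_i$. The sample losses $f(x;z)$ are quadratic, so up to additive constants the client losses and the true loss are

$$f_i(x)=\tfrac12\|x-c_i\|_{A_i}^2,\qquad f(x)=\mathbb E_i[f_i(x)].$$

We keep the standing assumptions of the original paper:

$$0\prec\mu I\preceq A_i\preceq LI,\qquad \mathbb E_i\|c_i-c\|^2\le\sigma_c^2,\qquad 0<\gamma<L^{-1}.$$

Here $c=\mathbb E_i[c_i]$ and $\gamma$ is the client learning rate. Let $\kappa=L/\mu$ and $x^*=\arg\min f$. Define

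$$\phi_\lambda(K)=\gamma^{-1}\big(1-(1-\gamma\lambda)^K\big),$$

and let $\phi_A(K)$ be the same function applied to the eigenvalues of a symmetric matrix $A$.

Training starts at a fixed $x_1$. In round $t$, each of $M$ freshly sampled clients starts from $x_t$ and takes $K_t$ SGD steps with batch size $B$. It returns the sum of its stochastic gradients. The server averages these sums to obtain $q_t$ and sets $x_{t+1}=x_t-\eta_tq_t$. This is the convention of Charles & Konečný (2020), on which Equation 51 of the original paper relies. If clients return model differences instead, the server rate should be read as $\eta_t/\gamma$.

Local iterates obey $y_{k+1}-c_i=(I-\gamma A_i)(y_k-c_i)-\gamma\varepsilon_k$, where the gradient errors $\varepsilon_k$ are martingale differences. A client therefore returns

$$\frac{y_1-y_{K+1}}{\gamma}=\phi_{A_i}(K)(y_1-c_i)+\sum_{k=1}^K(I-\gamma A_i)^{K-k}\varepsilon_k. \tag{1}$$

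Accordingly, we analyse updates of the form

$$q_t=\widehat{\mathbb E}_t\big[\phi_{A_i}(K_t)(x_t-c_i)\big]+\xi_t,\qquad \mathbb E\|\xi_t\|^2\le\frac{K_tG^2}{MB}. \tag{2}$$

Here $\widehat{\mathbb E}_t$ is an average over clients that is independent of $x_t$ and unbiased for $\mathbb E_i$. The noise $\xi_t$ has mean zero given $x_t$ and $\widehat{\mathbb E}_t$. Equation 2 covers both natural meanings of the variance constant $G$:

- **Variance of the whole update.** Equation 51 of the original paper uses $K_tG^2/(MB)$ as a bound on the conditional variance of $q_t$. This is Equation 2 with $\widehat{\mathbb E}_t=\mathbb E_i$.
- **Variance within a client.** Suppose only that $\mathbb E_{z\sim\mathcal D_i}\|\nabla f(x;z)-\nabla f_i(x)\|^2\le G^2$ for all $i$ and $x$. The $K$ error terms in Equation 1 are orthogonal, and each has second moment at most $G^2/B$. Clients draw their batches independently, so Equation 2 holds with $\widehat{\mathbb E}_t$ the average over the sampled clients.

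The original analysis treats $K$ as a real number. For non-integer $K_t$, we take Equation 2 as the definition of a round.

### 2.2 CONVERGENCE ANALYSIS

Let $K_0\ge1$. The schedules of the original theorem are

$$b=3\kappa^2,\qquad \gamma\le\frac{\ln2}{K_0\mu},\qquad K_t=\max\Big\{\frac{K_0}{b+t},1\Big\},\qquad \eta_t=\frac{3}{(b+t)\,\phi_\mu(K_t)}. \tag{3}$$

Let $x_1^*$ be the first surrogate minimiser, that is, the solution of $\mathbb E_i[\phi_{A_i}(K_1)(x-c_i)]=0$. The printed claim is

$$\mathbb E\|x_t-x^*\|^2\le\frac{2\nu+16\sigma_c^2\kappa^2K_0^2}{b+t},\qquad \nu=\max\Big\{\frac{36G^2}{\mu^2K_0MB},\,(b+1)\|x_1-x_1^*\|^2\Big\}. \tag{4}$$

We prove the following. The proofs are in Appendix A.

**Theorem 1** *Under the schedules in Equation 3, with $K_t$ either as given or rounded up to an integer throughout, every $t\ge1$ satisfies*

$$\mathbb E\|x_t-x^*\|^2\le\frac{2\nu_t+16\sigma_c^2\kappa^2K_0^2}{b+t},\qquad \nu_t=\max\Big\{\nu,\ \frac{G^2}{\mu^2K_tMB}\Big\}. \tag{5}$$

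The second entry of $\nu_t$ is the only difference from Equation 4. It can often be dropped.

**Corollary 1** *In the setting of Theorem 1, Equation 4 holds exactly as printed:*

*(a) in every round with $K_t\ge K_0/36$, and hence in all rounds if $K_0\le36$;*

*(b) in all rounds, for any $K_0$, if $G^2\le4\sigma_c^2L^2K_0^2MB$.*

Thus Equation 4 can fail only when $K_0$ is large and gradient noise dominates client heterogeneity. The next section shows that it does fail there.

## 3 ILLUSTRATIVE EXAMPLE

Take a single client in one dimension, with $f(x;z)=\frac12(x-z)^2$ and $z$ uniform on $\{-1,1\}$. Let $M=B=1$, $x_1=0$, $K_0\ge40$ and $\gamma=(\ln2)/K_0$. Then $\mu=L=1$, $b=3$, $\sigma_c=0$ and $x^*=x_1^*=0$. Under either meaning of $G$, we have $G=1$. Writing $r_t=\mathbb E[x_t^2]$, Equation 4 asserts that

$$r_t\le\frac{72}{K_0(t+3)}\le\frac{9}{5(t+3)}. \tag{6}$$

Once $t+3\ge K_0$, we have $K_t=1$ and the algorithm is ordinary SGD, so

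$$r_{t+1}=\Big(\frac{t}{t+3}\Big)^2r_t+\frac{9}{(t+3)^2}.$$

With $p_t=t(t+1)(t+2)$, this becomes

$$p_{t+1}^2r_{t+1}-p_t^2r_t=9(t+1)^2(t+2)^2=\tfrac95\big((t+2)^5-(t+1)^5\big)+\mathcal O(t^2).$$

Summing, and dividing by $p_t^2=(t+1)^6(1+\mathcal O(t^{-2}))$, gives

$$r_t=\frac{9}{5(t+1)}+\mathcal O(t^{-3}). \tag{7}$$

This contradicts Equation 6 for all large $t$. **The printed theorem is therefore false for every $K_0\ge40$.** The step responsible is Equation 56 of the original paper, which uses $\phi_\mu(K_t)\ge K_0\mu/2$ although $\phi_\mu(K_t)$ eventually equals $\mu$.

On the same example, Theorem 1 gives $r_t\le2/(t+3)$. By Equation 7, the theorem would be false if the second entry of $\nu_t$ were multiplied by any constant below $9/10$. We do not decide whether Equation 4 always holds when $36<K_0<40$. In that range, Theorem 1 gives it up to a factor of $10/9$.

## 4 CONCLUSION

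The $\mathcal O(1/t)$ convergence of FedSGD with decaying $K$ follows from a single induction, because the drift at the true minimiser is bounded and eventually zero. The argument recovers the original constants, apart from a correction that no proof can avoid. After $K_t$ reaches $1$ the method is minibatch SGD, whose asymptotic error does not improve with $K_0$.

## REFERENCES

Anonymous. Faster federated learning with decaying number of local SGD steps. Manuscript under double-blind review, n.d.

Francis Bach and Eric Moulines. Non-asymptotic analysis of stochastic approximation algorithms for machine learning. In *Advances in Neural Information Processing Systems*, 2011.

Zachary Charles and Jakub Konečný. On the outsized importance of learning rates in local update methods. *arXiv:2007.00878*, 2020.

Zachary Charles and Jakub Konečný. Convergence and accuracy trade-offs in federated learning and meta-learning. In *International Conference on Artificial Intelligence and Statistics*, 2021. arXiv:2103.05032.

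Kai Lai Chung. On a stochastic approximation method. *Annals of Mathematical Statistics*, 25(3):463–483, 1954.

Robert M. Gower, Nicolas Loizou, Xun Qian, Alibek Sailanbayev, Egor Shulgin, and Peter Richtárik. SGD: General analysis and improved rates. *arXiv:1901.09401*, 2019.

Brendan McMahan, Eider Moore, Daniel Ramage, Seth Hampson, and Blaise Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. In *International Conference on Artificial Intelligence and Statistics*, 2017.

Jed Mills, Jia Hu, and Geyong Min. Faster federated learning with decaying number of local SGD steps. *IEEE Transactions on Parallel and Distributed Systems*, 2023. arXiv:2305.09628.

Kumar Kshitij Patel, Margalit Glasgow, Ali Zindari, Lingxiao Wang, Sebastian U. Stich, Ziheng Cheng, Nirmit Joshi, and Nathan Srebro. The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication. In *Conference on Learning Theory*, 2024. arXiv:2405.11667.

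Sashank Reddi, Zachary Charles, Manzil Zaheer, Zachary Garrett, Keith Rush, Jakub Konečný, Sanjiv Kumar, and H. Brendan McMahan. Adaptive federated optimization. *arXiv:2003.00295*, 2020.

Jianyu Wang, Rudrajit Das, Gauri Joshi, Satyen Kale, Zheng Xu, and Tong Zhang. On the unreasonable effectiveness of federated averaging with heterogeneous data. *arXiv:2206.04723*, 2022.

Molly Wang. Faster to the wrong answer: The price of local updates in federated optimization. *arXiv:2611.24057*, 2026.

## APPENDIX A PROOFS

### A.1 THEOREM 1

Let $S=\sigma_c\kappa K_0$. For a given round $t$, write $s=b+t$, so that $s\ge4$ and $s\ge3\kappa$. Put

$$H_i=\frac{\phi_{A_i}(K_t)}{\phi_\mu(K_t)},\qquad g=\widehat{\mathbb E}_t[H_i(x^*-c_i)],\qquad U=\frac{G^2}{\mu^2K_tMB}.$$

The vector $g$ is the normalised drift at $x^*$.

#### A.1.1 LEMMA 1

*In every round:*

*(a) $I\preceq H_i\preceq A_i/\mu\preceq\kappa I$;*

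*(b) $\mathbb E\|g\|^2\le S^2$ and $\|\mathbb Eg\|\le S/s$;*

*(c) $\mathbb E\|s\eta_t\xi_t\|^2\le9(1+2/s)U\le2\nu_t(5-9/s)$.*

**Proof** (a) The map $\lambda\mapsto\phi_\lambda(K_t)$ is increasing and concave on $[0,L]$, and vanishes at $0$. Hence $1\le\phi_\lambda(K_t)/\phi_\mu(K_t)\le\lambda/\mu$ for $\lambda\in[\mu,L]$.

(b) Use Jensen's inequality, then $H_i^2\preceq\kappa A_i/\mu$, then $f(x^*)\le f(c)$:

$$\mathbb E\|g\|^2\le\frac\kappa\mu\,\mathbb E_i\|x^*-c_i\|_{A_i}^2\le\frac\kappa\mu\,\mathbb E_i\|c-c_i\|_{A_i}^2\le\kappa^2\sigma_c^2\le S^2.$$

If $s<K_0$, this gives $\|\mathbb Eg\|\le\kappa\sigma_c\le S/s$. If $s\ge K_0$, then $K_t=1$ and $\mathbb Eg=\nabla f(x^*)/\mu=0$.

(c) Let $u=\gamma\mu$. Bernoulli's inequality $(1-u)^{-K}\ge1+Ku/(1-u)$ rearranges to $\phi_\mu(K)\ge K\mu/(1+(K-1)u)$. Since $(K_t-1)u\le K_0u/s\le(\ln2)/s$,

$$\mathbb E\|s\eta_t\xi_t\|^2\le9\Big(1+\frac{\ln2}{s}\Big)^2U\le9\Big(1+\frac2s\Big)U=\Big(9-\frac{18}{s}\Big)U+\frac{36U}{s}.$$

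Finally, $U\le\nu_t$ by definition, and $36U/s\le\nu\le\nu_t$ because $sK_t\ge K_0$. ∎

#### A.1.2 PROOF OF THEOREM 1

Let $e_t=x_t-x^*$, $r_t=\mathbb E\|e_t\|^2$ and $D=\widehat{\mathbb E}_t[H_i]-I$. By Equation 2, the server update is

$$s\,e_{t+1}=(s-3)e_t-3(De_t+g)-s\eta_t\xi_t.$$

Square this and take expectations. The noise $\xi_t$ is conditionally centred, and $\|v+w\|^2\le2\|v\|^2+2\|w\|^2$, so

$$s^2r_{t+1}\le(s-3)^2r_t+\mathbb E\big[18\|De_t\|^2-6(s-3)\langle e_t,De_t\rangle\big]+\mathbb E\big[18\|g\|^2-6(s-3)\langle e_t,g\rangle\big]+\mathbb E\|s\eta_t\xi_t\|^2.$$

The first bracket is nonpositive, because Lemma 1(a) gives $0\preceq3D\preceq(s-3)I$. Since $g$ is independent of $e_t$, Lemma 1(b) bounds the expectation of the second bracket by $18S^2+6S\sqrt{r_t}\le36S^2+r_t/2$. Therefore

$$s^2r_{t+1}\le\big((s-3)^2+\tfrac12\big)r_t+36S^2+\mathbb E\|s\eta_t\xi_t\|^2. \tag{8}$$

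Let $R_t=2\nu_t+16S^2$, which is nondecreasing in $t$. Lemma 1(c) and $36\le16(5-9/s)$ give

$$36S^2+\mathbb E\|s\eta_t\xi_t\|^2\le(5-9/s)R_t. \tag{9}$$

We prove $r_t\le R_t/s$ by induction. In round $1$, the definition of $x_1^*$ gives $\mathbb E_i[H_i](x^*-x_1^*)=\mathbb Eg$. Hence $\|x^*-x_1^*\|\le S/s$ by Lemma 1(a) and (b), and

$$s\,r_1\le2s\|x_1-x_1^*\|^2+2S^2/s\le2\nu+16S^2\le R_1. \tag{10}$$

If $r_t\le R_t/s$, then Equations 8 and 9 give

$$s^2r_{t+1}\le\Big(s-1+\frac1{2s}\Big)R_t\le\Big(s-1+\frac1{s+1}\Big)R_{t+1}=\frac{s^2R_{t+1}}{s+1}.$$

This completes the induction and proves Equation 5. ∎

### A.2 COROLLARY 1

(a) If $K_t\ge K_0/36$, then $U\le\nu$, so $\nu_t=\nu$.

(b) Run the same induction with the constant $R=2\nu+16S^2$ in place of $R_t$. Equation 10 supplies the base case, so only Equation 9 needs checking. If $s\le36$, then $K_t\ge K_0/36$ and $R_t=R$. If $s>36$, the hypothesis gives $U\le4S^2$, and Lemma 1(c) yields

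$$36S^2+\mathbb E\|s\eta_t\xi_t\|^2\le36S^2+36(1+2/s)S^2\le74S^2\le16(5-9/s)S^2\le(5-9/s)R.\qquad∎$$
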